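\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\poly}{\mathsf{poly}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\relu}{ReLU}

\title{Eigenvalue Decay Implies Polynomial-Time Learnability\\ for Networks with Exponentially Large Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
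\maketitle

\begin{abstract}
Goel and Klivans showed that eigenvalue decay of the Gram matrix makes neural networks agnostically learnable. Even under exponential decay, their running time is polynomial in the \emph{magnitude} of the weights, and so exponential in the description length of the network. We give an algorithm that is polynomial in the description length. If the eigenvalues decay like $\exp(-i^{c})$ for some constant $c>0$, it agnostically learns all constant-depth ReLU, sigmoid and attention networks in time polynomial in the dimension, the width, $1/\epsilon$ and the \emph{number of bits} in the weights. It also agnostically learns halfspaces and threshold circuits of any depth, under zero-one loss, with exponentially small margin. The rate is the right one: a polynomial-time learner under decay $\exp(-i^{o(1)})$ would yield one for all distributions. The main tool is a commutator inequality that lets a kernel algorithm exploit approximation by rational functions, where earlier ones needed polynomials.
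\end{abstract}

\section{Introduction}

Without assumptions, learning a neural network with one hidden layer is cryptographically hard \cite{KS09}. With arbitrary labels, even a single ReLU over Gaussian inputs is hard to learn in fully polynomial time \cite{DKR23}. Goel and Klivans \cite{GK17} looked for an assumption on the inputs alone that would make every network learnable, and proposed decay of the eigenvalues of a kernel Gram matrix. They asked for the minimal rate of decay that suffices.

Their theorem still restricts the network in one important way. It approximates the target by a function of squared norm $B$ in a reproducing kernel Hilbert space, and under exponential decay it uses about $\log B$ samples. For ReLU networks $\log B$ is polynomial in the magnitude of the weights. The algorithm is thus pseudo-polynomial: its bound for one neuron with $b$-bit weights is $2^{\Omega(b)}$, and its bound for a halfspace of margin $\gamma$ grows like $1/\gamma$.

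The usual tools do not remove this dependence. A polynomial needs degree $\Omega(1/\gamma)$ to follow a ramp of width $\gamma$, by Bernstein's inequality. Averaging over Euclidean neighbors fails too. Data on two parallel segments at distance $\gamma$ have exponential eigenvalue decay, yet with far fewer than $1/\gamma$ samples the nearest neighbor of a point is on the wrong segment about half the time.

We show that eigenvalue decay nevertheless gives algorithms that are polynomial in $b$ and in $\log(1/\gamma)$, and we determine the rate at which this happens.

\subsection{Our Contributions}

Our main result applies to any class that is approximated by \emph{ratios} of polynomials. Roughly, a rational function has \emph{height} $a$ if its denominator is at least $1$ on the unit ball, its degree is $O(a)$, and its coefficients have total magnitude $2^{O(a)}$. We use the kernel $1/(2-\x\cdot\x')$ of \cite{SSS11,ZLJ16}, which is also used in \cite{GK17}.

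\begin{theorem}[Informal]\label{thm:informal}
Let $\mathcal C$ be approximated by rational functions of height $a$, clipped to $[0,1]$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the normalized Gram matrix.
\begin{enumerate}
\item If $\lambda_i\le (R/i)^{p}$ and $p$ exceeds a constant times $a^2/\epsilon^4$, then $\mathcal C$ is agnostically learnable in time $\poly(n,R,a,1/\epsilon)$.
\item If $\lambda_i\le\exp(-(i/R)^{1/k})$ for $i>R$, where $k$ is any constant, then $\mathcal C$ is agnostically learnable in time $\poly(n,R,a,1/\epsilon)$.
\end{enumerate}
\end{theorem}

The second assumption refers to neither the class nor the accuracy. It holds, for instance, for every distribution on a union of polynomially many uniformly analytic patches of constant dimension (Lemma~\ref{lem:examples}). The height of a constant-depth network is polynomial in the bit length of its weights, which gives the following.

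\begin{corollary}\label{cor:intro}
Under the decay in part 2, the following classes are agnostically learnable.
\begin{enumerate}
\item Networks of constant depth and width $s$, with ReLU, sigmoid, softmax and product gates and weights up to $2^b$, under square loss, in time $\poly(n,R,s,b,1/\epsilon)$.
\item Arbitrary Boolean functions of $s$ halfspaces with margin $\gamma$, under zero-one loss, in time $\poly(n,R,s,\log(1/\gamma),1/\epsilon)$.
\end{enumerate}
\end{corollary}

Any substantially slower decay is worth nothing. For networks with weights written in binary, this answers the question of \cite{GK17}: the minimal rate is stretched exponential.

\begin{theorem}[Informal]\label{thm:informallower}
Suppose networks of depth $D$ with $b$-bit weights can be agnostically learned in polynomial time under some decay $\exp(-i^{o(1)})$, or under decay $i^{-p}$ with $p=b^{0.99}$. Then they can be agnostically learned in polynomial time over every distribution.
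\end{theorem}

For depth $D$ the exponent of our running time is $O(kD)$. This too is optimal for statistical query algorithms (Theorem~\ref{thm:sq}).

Our algorithm never fits a rational function. It sorts the unlabeled sample so that each function of small height changes slowly along the order, and then tracks the labels along that order. The order comes from the hat matrix $\Pi=K(K+\eta I)^{-1}$ of kernel ridge regression. For a ratio $p/q$, the polynomials $q+\mathrm{i}p$ and $q-\mathrm{i}p$ have the same modulus, so their quotient acts on the sample as a diagonal unitary $U$. We show that $K$ and $UKU^*$ dominate a common matrix with nearly the same effective dimension. Hence $\Pi$ almost commutes with $U$, which says that $p/q$ nearly agrees on a pair of points drawn with probability proportional to $\Pi_{ij}^2$. Eigenvalue decay is needed only to ensure that most points are paired with points other than themselves.

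\subsection{Related Work}

The closest work is \cite{GK17}. For a single ReLU of norm $W$ it needs decay exponent of order $W/\epsilon$, while we need order $\log^2(nW)/\epsilon^4$. The gain is exponential in the weights, at a polynomial cost in $1/\epsilon$. Belkin \cite{Bel18} proved that smooth radial kernels have decay $\exp(-\Omega(i^{1/k}))$ for every measure on a bounded domain in $\R^k$, and showed that this limits the fitting power of norm-bounded kernel methods.

Our ordering is a relative of the spanning paths with low crossing number of Chazelle and Welzl \cite{CW89}, and we borrow their scheme of repeatedly joining a good pair and discarding one endpoint. The constructions known to us process an explicit family of ranges or partition the ambient space \cite{CW89,HP09,KMS12}, and are not polynomial in the dimension for our classes. Ours reads only the Gram matrix.

That projections onto polynomials nearly commute with multiplication operators is classical in one variable, through the Christoffel--Darboux formula (see \cite{BD14}). Related ideas are Voiculescu's almost commuting approximate units \cite{Voi79} and the use of rational approximation for matrices with low displacement rank \cite{BT17}. We have not seen the regularized, dimension-free inequality of Lemma~\ref{lem:comm} before. Counting points of high leverage by a log-determinant is standard \cite{CMP16}, and predicting along a linearized random tree appears in \cite{CGVZ13}.

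Rational approximation of $|z|$ is due to Newman \cite{New64}, and Telgarsky \cite{Tel17} extended it to ReLU networks. Section~\ref{sec:nets} follows them while tracking coefficients. Rational approximation was used to learn functions of halfspaces in \cite{KOS04}, following \cite{BRS95}. That method clears denominators and solves a linear program, which requires noiseless labels.

\subsection{Recent Work on Learning Neural Networks}

Over Gaussian inputs, positive combinations of ReLUs can now be learned in fully polynomial time \cite{DDWZ26}, but agnostically learning one halfspace or ReLU takes $n^{\poly(1/\epsilon)}$ in the statistical query model \cite{DKPZ21}. Over arbitrary distributions on the cube, a recent agnostic learner for functions of halfspaces runs in time $2^{O(n/\log\log n)}$ \cite{Sub27}. Kiani, Wang and Weber \cite{KWW24} learn noiseless constant-depth networks on manifolds that samples cover efficiently, in time polynomial in the magnitude of the weights. We know of no earlier spectral assumption that gives polynomial dependence on their bit length, even for one neuron.

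\section{Preliminaries}

\textbf{Notation.} Inputs lie in the unit ball $\B^n$ and labels lie in $[0,1]$. We write $[z]=\max(0,\min(1,z))$, and $\log$ is to base $2$. The Gram matrix of $\x_1,\dots,\x_m$ is
\[
K_{ij}=\frac1{2-\x_i\cdot\x_j}=\sum_{t\ge0}2^{-t-1}(\x_i\cdot\x_j)^t .
\]
Every term of the series is positive semidefinite, and $1/2\le K_{ii}\le1$. We write $K_S$ for a principal submatrix. The \emph{hat matrix} and \emph{effective dimension} at $\eta>0$ are
\[
\Pi_\eta(K)=K(K+\eta I)^{-1}=I-\eta(K+\eta I)^{-1},\qquad d_\eta(K)=\tr\Pi_\eta(K).
\]
Since inversion reverses the semidefinite order, $\Pi_\eta(K)$ is increasing in $K$ and decreasing in $\eta$. Its diagonal entries are the \emph{leverage scores}.

\subsection{Model and Regret Bounds}

A \emph{loss} is a function $\ell:[0,1]^2\to[0,1]$ that is convex and $2$-Lipschitz in its first argument, with efficiently computable values and subgradients. The square and absolute losses qualify. For a distribution $\D$ on $\B^n\times[0,1]$, let $\err(h)=\E\,\ell(h(\x),y)$.

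\begin{definition}[Agnostic Learning]
An algorithm agnostically learns $\mathcal C$ over $\D$ if, given $\epsilon,\delta\in(0,1/2]$ and independent examples, it outputs with probability at least $1-\delta$ a hypothesis $h:\B^n\to[0,1]$ with $\err(h)\le\inf_{f\in\mathcal C}\err(f)+\epsilon$.
\end{definition}

Running times count arithmetic operations and include the cost of evaluating $h$. For rational inputs and the two losses above, all numbers in our algorithms have polynomial bit length. We use the dynamic regret bound of Zinkevich in one dimension.

\begin{lemma}[\cite{Zin03}]\label{lem:ogd}
Let $z_1=0$ and $z_{t+1}=[z_t-\mu g_t]$, where $g_t\in[-2,2]$ is a subgradient of $\ell(\cdot,y_t)$ at $z_t$. For all $f_1,\dots,f_m\in[0,1]$,
\[
\sum_{t=1}^m\big(\ell(z_t,y_t)-\ell(f_t,y_t)\big)\le\frac1{2\mu}\Big(1+2\sum_{t<m}|f_{t+1}-f_t|\Big)+2\mu m .
\]
\end{lemma}
\begin{proof}
Term $t$ is at most $g_t(z_t-f_t)\le\frac1{2\mu}\big((z_t-f_t)^2-(z_{t+1}-f_t)^2\big)+2\mu$. Sum over $t$ and use $(z_{t+1}-f_{t+1})^2-(z_{t+1}-f_t)^2\le2|f_{t+1}-f_t|$.
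\end{proof}

\subsection{Eigenvalue Decay}

\begin{definition}[Eigenvalue Decay]
Let $R,k\ge1$. A distribution has \textbf{$(R,k)$-stretched-exponential decay} if for every $m$, with probability at least $1/2$ over a sample of size $m$,
\[
\lambda_i(K/m)\le\exp\big(-(i/R)^{1/k}\big)\quad\text{for all }i>R .
\]
It has \textbf{$(R,p)$-polynomial decay} if the same holds with the bound $(R/i)^p$.
\end{definition}

The condition $\lambda_i\le Ci^{-p}$ of \cite{GK17} is polynomial decay with $R=C^{1/p}$. Their condition $\lambda_i\le Ce^{-i}$ implies stretched-exponential decay with $k=1$ and $R=\max(2,2\ln C)$. The next lemma gives other sufficient conditions; our algorithm does not use it.

\begin{lemma}\label{lem:examples}
Each of the following implies stretched-exponential decay with the parameters shown.
\begin{enumerate}
\item The support lies in the images of $R$ polynomial maps $[-1,1]^k\to\B^n$ of degree at most $\Delta$, where $\Delta\ge1$: parameters $(R(3\Delta)^k,k)$.
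\item The support lies in the images of $R$ maps $[-1,1]^k\to\B^n$, each of which is, for every $t\ge1$, uniformly within $2^{-t}$ of a polynomial map into $\B^n$ of degree at most $\Delta t$: parameters $(R(26\Delta)^k,2k)$.
\item The Gram matrix $K^G$ of the kernel $e^{-\|\x-\x'\|^2/2}$ has $(R,k)$-stretched-exponential decay: parameters $(2^{O(k)}R,2k)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Truncating the series for $K/m$ after degree $t$ changes it by at most $2^{-t-1}$ in operator norm. In case 1 the truncation has rank at most $R(\Delta t+1)^k$. For $i=R(3\Delta u)^k$ with $u>1$, take $t=\lfloor2u\rfloor$ to get $\lambda_i\le e^{-u}$.

In case 2, first move the points to the polynomial images. The kernel is $1$-Lipschitz in each argument, so $\lambda_i\le3\cdot2^{-t}$ for $i>R(\Delta t^2+1)^k$. For $i=R(26\Delta u^2)^k$ with $u>1$, take $t=\lfloor5u\rfloor$.

In case 3 the truncation of $K$ is at most $t!$ times the Gram matrix of $e^{\x\cdot\x'}$, whose eigenvalues are at most $e$ times those of $K^G$. So $\lambda_i(K/m)\le t!\,e^{1-u}+2^{-t-1}$ for $u=(i/R)^{1/k}>1$. With $t=\lceil2\sqrt u\rceil$ this is at most $e^{-\sqrt u}$ once $u$ exceeds an absolute constant.
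\end{proof}

\section{Problem Overview}

For a polynomial $p=\sum_\alpha p_\alpha\x^\alpha$ with real or complex coefficients, let $\|p\|=\sum_\alpha|p_\alpha|2^{|\alpha|}$. This norm is submultiplicative, and $|p(\x)|\le\|p\|$ on $\B^n$.

\begin{definition}[Height]
A function $r:\B^n\to\R$ has height at most $a$ if $r=p/q$ for real polynomials with $q\ge1$ on $\B^n$ and $\|p\|+\|q\|\le2^a$.

The class $\F[a,L]$ consists of all functions $F([r_1],\dots,[r_s])$, where $s$ is arbitrary, each $r_l$ has height at most $a$, and $F:[0,1]^s\to[0,1]$ satisfies $|F(v)-F(v')|\le\sum_lc_l|v_l-v'_l|$ for some $c_l\ge0$ with $\sum_lc_l\le L$.
\end{definition}

Functions in $\F[a,1]$ can have Lipschitz constant $2^{\Omega(a)}$. We will learn $\F[a,L]$ by ordering the sample. For a permutation $\pi$, define the \emph{variation}
\[
V_\pi(f)=\sum_{t<m}|f(\x_{\pi(t+1)})-f(\x_{\pi(t)})| .
\]
By Lemma~\ref{lem:ogd}, gradient descent along $\pi$ competes with any $f$ for which $V_\pi(f)\ll m$, whatever the labels are. It is enough to find a \emph{random} order whose expected variation is small for each fixed $f$. Section~\ref{sec:pair} finds one good pair of points, Section~\ref{sec:order} assembles such pairs into an order, and Section~\ref{sec:together} derives the learning guarantee. In these sections $a$ is a positive integer.

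\section{Pairing the Sample}\label{sec:pair}

Nothing in this section uses eigenvalue decay. Fix any points in $\B^n$ with Gram matrix $K$. For a function $g$, let $M_g$ be the diagonal matrix of its values at the points.

\subsection{Multiplying by a Polynomial}

\begin{lemma}\label{lem:mult}
Every complex polynomial $g$ satisfies $M_gKM_g^*\preceq\|g\|^2K$.
\end{lemma}
\begin{proof}
Let $X=(\x_i\cdot\x_j)_{ij}$. Suppose $g$ is a coordinate function, with vector of values $c$. Then $cc^T\preceq X$, and the Schur product theorem gives
\[
M_gKM_g=(cc^T)\circ K\preceq X\circ K=2K-\mathbf 1\mathbf 1^T\preceq4K .
\]
So multiplying by a coordinate at most doubles the seminorm $v\mapsto\|K^{1/2}v\|_2$ on complex vectors. Iterating and applying the triangle inequality, $\|K^{1/2}M_g^*v\|_2\le\|g\|\,\|K^{1/2}v\|_2$ for every polynomial $g$.
\end{proof}

\subsection{The Commutator Inequality}

The chordal distance between real numbers is
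\[
\chi(z,z')=|\sin(\arctan z-\arctan z')|=\frac{|z-z'|}{\sqrt{(1+z^2)(1+z'^2)}} .
\]

\begin{lemma}\label{lem:comm}
Let $\eta>0$ and $\Pi=\Pi_\eta(K)$. Every $r$ of height at most $a$ satisfies
\[
\sum_{i,j}\Pi_{ij}^2\;\chi\big(r(\x_i),r(\x_j)\big)^2\le\tfrac12\big(d_\eta(K)-d_{4^a\eta}(K)\big).
\]
\end{lemma}
\begin{proof}
Write $r=p/q$ and put $g=q+\mathrm ip$. Then $\|g\|=\|\bar g\|\le2^a$ and $|g|\ge1$ on $\B^n$. The function $u=g/\bar g=e^{2\mathrm i\arctan r}$ has modulus one, so $U=M_u$ is unitary. Consider
\[
K'=4^{-a}M_gKM_g^*=U\big(4^{-a}M_{\bar g}KM_{\bar g}^*\big)U^* .
\]
Lemma~\ref{lem:mult}, applied to $g$ and to $\bar g$, gives $K'\preceq K$ and $K'\preceq UKU^*$. By monotonicity of the hat matrix, both
\[
Y=\Pi-\Pi_\eta(K')\qquad\text{and}\qquad Z=U\Pi U^*-\Pi_\eta(K')
\]
lie between $0$ and $I$.

The matrix $M_gKM_g^*$ has the same eigenvalues as $K^{1/2}M_g^*M_gK^{1/2}$, which dominates $K$ because $|g|\ge1$. Hence $d_\eta(K')\ge d_\eta(4^{-a}K)=d_{4^a\eta}(K)$. Since $\tr YZ\ge0$,
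\[
\|\Pi-U\Pi U^*\|_F^2=\tr(Y-Z)^2\le\tr Y+\tr Z\le2\big(d_\eta(K)-d_{4^a\eta}(K)\big).
\]
The left side equals $\sum_{i,j}\Pi_{ij}^2|u(\x_i)-u(\x_j)|^2$, and $|u(\x_i)-u(\x_j)|=2\chi(r(\x_i),r(\x_j))$.
\end{proof}

\subsection{Choosing the Regularization}

We now pick $\eta$ at a scale where the effective dimension grows slowly. Let $\eta_t=4^{-at}$.

\begin{lemma}\label{lem:pair}
Suppose there are between $1$ and $m$ points, and let $J$ be an integer with $0<\theta:=\ln(2m)/J\le1/8$. Suppose all diagonal entries of $\Pi_{\eta_J}(K)$ are below $1/2$. Choose $t\in\{1,\dots,J\}$ to maximize $d_{\eta_{t-1}}(K)/d_{\eta_t}(K)$, and let $\Pi=\Pi_{\eta_t}(K)$. Then $\Pi$ is not diagonal. If a pair $i\ne j$ is drawn with probability proportional to $\Pi_{ij}^2$, then every $r$ of height at most $a$ satisfies
\[
\E\,\chi\big(r(\x_i),r(\x_j)\big)^2\le2\theta .
\]
\end{lemma}
\begin{proof}
The top eigenvalue of $K$ is at least $1/2$, so $d_{\eta_0}\ge1/3$. Also $d_{\eta_J}\le m/2$. The product of the $J$ ratios is therefore at least $1/(2m)$, and the largest is at least $e^{-\theta}\ge1-\theta$. With $\eta=\eta_t$ and $d=d_\eta$, this says $d-d_{4^a\eta}\le\theta d$.

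Summing over the eigenvalues $\lambda$ of $K$,
\[
d-d_{4^a\eta}=\sum_\lambda\frac{(4^a-1)\lambda\eta}{(\lambda+\eta)(\lambda+4^a\eta)}\ge\frac34\sum_\lambda\frac{\lambda\eta}{(\lambda+\eta)^2}=\frac34\tr(\Pi-\Pi^2).
\]
Hence $\tr\Pi^2\ge(1-2\theta)d\ge3d/4$. Since $\Pi\preceq\Pi_{\eta_J}(K)$, every $\Pi_{ii}$ is below $1/2$, so $\sum_i\Pi_{ii}^2\le d/2$. Thus $\sum_{i\ne j}\Pi_{ij}^2\ge d/4>0$. The sum in Lemma~\ref{lem:comm} is at most $\theta d/2$, and dividing gives the claim.
\end{proof}

\subsection{Bounding the Change in a Clipped Function}

Large positive and large negative numbers are close in chordal distance. To separate them we rescale $r$, which costs only a factor of $a$.

\begin{lemma}\label{lem:clip}
For the pair in Lemma~\ref{lem:pair} and every $r$ of height at most $a$,
\[
\E\,\big|[r(\x_i)]-[r(\x_j)]\big|\le25\sqrt{a\theta}.
\]
\end{lemma}
\begin{proof}
We claim that whenever $|z'|\le|z|\le2^a$,
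\[
\big|[z]-[z']\big|\le17\max_{0\le l<a}\chi(2^{-l}z,2^{-l}z').
\]
If $|z|\le4$, take $l=0$. Otherwise choose $1\le l<a$ with $2<|2^{-l}z|\le4$. If $[z]\ne[z']$, then either $z>0$ and $z'<1$, or $z<0$ and $z'>0$. In both cases the rescaled numbers lie in $[-4,4]$ and differ by at least $1$, so their chordal distance is at least $1/17$. This proves the claim.

We have $|r|\le2^a$, and each $2^{-l}r$ has height at most $a$. Square the claim, bound the maximum by the sum, and apply Lemma~\ref{lem:pair} to each term. By Jensen's inequality the expectation in the statement is at most $17\sqrt{2a\theta}$.
\end{proof}

\section{Bounding the Variation of the Ordering}\label{sec:order}

Lemma~\ref{lem:pair} needs all leverage scores to be small. Algorithm~\ref{alg:order} sets aside the points that violate this as the roots of a forest.

\begin{algorithm}[H]
\caption{Spectral Ordering}\label{alg:order}
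\begin{algorithmic}[1]
\Statex \textbf{Input}: points $\x_1,\dots,\x_m\in\B^n$, height $a$, accuracy $\beta\in(0,1]$.
\State Let $J=\lceil2500\,a\ln(2m)/\beta^2\rceil$, $\eta_t=4^{-at}$ and $S=\{1,\dots,m\}$.
\While{$S\neq\emptyset$}
\If{some $i\in S$ has $\Pi_{\eta_J}(K_S)_{ii}\ge1/2$}
\State Make $i$ a root and remove it from $S$.
\Else
\State Draw $(i,j)$ as in Lemma~\ref{lem:pair} for $K_S$. Make $j$ the parent of $i$ and remove $i$ from $S$.
\EndIf
\EndWhile
\Statex \textbf{Output}: the order $\pi$ that lists the trees one after another, each in depth-first preorder.
\end{algorithmic}
\end{algorithm}

The algorithm takes $O(Jm^4+m^2n)$ operations. A parent is removed after its children, so the edges do form a forest. Define
\[
\Phi(S)=\log\det(I+K_S/\eta_J),\qquad \Phi=\Phi(\{1,\dots,m\}).
\]
Since $(I+K_S/\eta_J)^{-1}=I-\Pi_{\eta_J}(K_S)$, Cramer's rule gives, for $i\in S$,
\begin{equation}\label{eq:drop}
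\Phi(S)-\Phi(S\setminus\{i\})=\log\frac1{1-\Pi_{\eta_J}(K_S)_{ii}}\ \in\ \big[0,\ \log(1+1/\eta_J)\big].
\end{equation}
The upper bound holds because the ratio of determinants is a Schur complement, and so is at most $1+K_{ii}/\eta_J$.

\begin{theorem}[Total Variation]\label{thm:order}
For any points in $\B^n$ and any $f\in\F[a,L]$, the output of Algorithm~\ref{alg:order} satisfies $\E\,V_\pi(f)\le L(\beta m+\Phi)$.
\end{theorem}
\begin{proof}
By the Lipschitz condition on $F$, it suffices to treat $f=[r]$ and $L=1$. By \eqref{eq:drop}, no removal increases $\Phi(S)$, and removing a root decreases it by at least $1$. As $\Phi(\emptyset)=0$, there are at most $\Phi$ roots. So the steps of $\pi$ between trees contribute at most $\Phi$.

A depth-first walk traverses each edge twice. By the triangle inequality, the steps within trees contribute at most $2\sum|f(\x_i)-f(\x_j)|$, summed over the edges. There are at most $m$ edges. Conditioned on the earlier rounds, each term has expectation at most $25\sqrt{a\ln(2m)/J}\le\beta/2$ by Lemma~\ref{lem:clip}.
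\end{proof}

\section{Putting It All Together: From Ordering to Learning}\label{sec:together}

To predict at a new point, we insert it into the sample and run gradient descent along the order until we reach it.

\begin{algorithm}[H]
\caption{Ordered Regression}\label{alg:learn}
\begin{algorithmic}[1]
\Statex \textbf{Input}: $m-1$ labeled examples and parameters $a,L,\epsilon$.
\State Draw and store a uniform index $\iota\in\{1,\dots,m\}$ and a random seed for Algorithm~\ref{alg:order}.
\Statex \textbf{Output}: the hypothesis $h$ that does the following on input $\x$.
\State Insert $\x$ at position $\iota$ in the list of sample points.
\State Run Algorithm~\ref{alg:order} on the $m$ points with $\beta=\epsilon^2/(100L)$ to get $\pi$.
\State Run the iteration of Lemma~\ref{lem:ogd} with $\mu=\epsilon/8$ on the labels $y_{\pi(1)},y_{\pi(2)},\dots$
\State Stop at the step $t$ with $\pi(t)=\iota$ and return $z_t$.
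\end{algorithmic}
\end{algorithm}

The guarantee needs only a single small eigenvalue, at a single sample size.

\begin{theorem}[Formal for Theorem~\ref{thm:informal}]\label{thm:main}
Let $L\ge1$ and $\epsilon\in(0,1/2]$, and put $P=c_0a^2L^2/\epsilon^4$ for a sufficiently large absolute constant $c_0$. Suppose the integers $Q\ge1$ and $m\ge1$ satisfy
\begin{equation}\label{eq:m}
m\ge\frac{200L}{\epsilon^2}\,(Q+\sqrt m)\,P\log(2m),
\end{equation}
and that $\lambda_{Q+1}(K/m)\le(2m)^{-P}$ with probability at least $1/2$ over a sample of size $m$. Then Algorithm~\ref{alg:learn} satisfies
\[
\E\,\err(h)\le\inf_{f\in\F[a,L]}\err(f)+\epsilon .
\]
These hypotheses can be met with
\begin{enumerate}
\item $m=\tilde O\big((RLP/\epsilon^2)^2\big)$ under $(R,p)$-polynomial decay with $p\ge2P$;
\item $m=R\cdot(kP\log(2R))^{O(k)}$ under $(R,k)$-stretched-exponential decay.
\end{enumerate}
Repetition gives excess error $3\epsilon$ with probability $1-\delta$, in time $\poly(m,n,\log(1/\delta))$.
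\end{theorem}
\begin{proof}
We first bound $\E\,\Phi$. Write $\eta=\eta_J=4^{-aJ}$ and $T=P\log(2m)$. For $c_0$ large enough, $m^2/\eta\le2^T$. On the event in the hypothesis, the top $Q$ eigenvalues of $K$ are at most $m$ and the others are at most $\eta/m$. On this event,
\[
\Phi\le Q\log(1+m/\eta)+m\log(1+1/m)\le QT+2 .
\]
By \eqref{eq:drop}, replacing one point changes $\Phi$ by at most $T$. The Efron--Stein inequality bounds the standard deviation of $\Phi$ by $T\sqrt m$. A mean exceeds a median by at most one standard deviation, so \eqref{eq:m} gives
\[
\E\,\Phi\le(Q+\sqrt m)T+2\le\beta m .
\]
Fix $f\in\F[a,L]$. Theorem~\ref{thm:order} now gives $\E\,V_\pi(f)\le2L\beta m=\epsilon^2m/50$.

Evaluate $h$ on a fresh example. After the insertion we have $m$ independent examples, and $\iota$ is uniform and independent of them and of $\pi$. Continue the iteration through all $m$ labels. Since $z_t$ uses only earlier labels, $h$ returns $z_{\pi^{-1}(\iota)}$. By Lemma~\ref{lem:ogd},
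\[
\E\,\err(h)=\frac1m\,\E\sum_{t=1}^m\ell(z_t,y_{\pi(t)})\le\err(f)+\frac4{\epsilon m}+\frac{8\epsilon}{50}+\frac\epsilon4\le\err(f)+\epsilon .
\]

In case 1 take $Q=\lceil R\sqrt{2m}\rceil$, so that $\lambda_{Q+1}\le(2m)^{-p/2}\le(2m)^{-P}$. In case 2 take $Q=\lceil R(P\ln(2m))^k\rceil$, so that $\lambda_{Q+1}\le(2m)^{-P}$. Substituting into \eqref{eq:m}, and using $L/\epsilon^2\le P$ in case 2, gives the stated values of $m$.

Finally, let $\mathsf{opt}\le1$ be the infimum. By Markov's inequality, one run has $\err(h)\le\mathsf{opt}+2\epsilon$ with probability at least $\epsilon/(\mathsf{opt}+2\epsilon)\ge\epsilon/2$. Make $O(\log(1/\delta)/\epsilon)$ independent runs and select the best on $O(\log(1/(\epsilon\delta))/\epsilon^2)$ fresh examples.
\end{proof}

\section{Learning Neural Networks}\label{sec:nets}

\begin{definition}[Class of Neural Networks]
A network in $\N[D,s,b]$ has $D$ hidden layers of at most $s$ units. Each unit applies one of the gates
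\[
\relu(v_1),\qquad v_1v_2,\qquad\sigma(v_1,\dots,v_j)=\frac1{1+\sum_{l\le j}e^{-v_l}}\quad(j\le s)
\]
to affine functions of the preceding layer. The output is $[v]$ for an affine function $v$ of the last layer. The coefficients of all these affine functions, and their values for inputs in $\B^n$, are at most $2^b$ in magnitude, where $b\ge1$.
\end{definition}

For fixed $D$, the bound on the values follows from the bound on the coefficients after replacing $b$ by $O(b+\log(ns))$. Clipping the output only lowers the square or absolute loss, so we also compete with unclipped networks. The gate $\sigma$ is the sigmoid when $j=1$, and in general it computes a softmax coordinate from differences of scores. An attention layer consists of products, softmax coordinates and further products. The class therefore contains constant-depth transformers with ReLU feed-forward blocks and no normalization layers.

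\begin{lemma}\label{lem:calc}
Let $r_1,\dots,r_s$ have height at most $a$.
\begin{enumerate}
\item If $b\ge0$ and $|w_l|\le2^b$, then $w_0+\sum_lw_lr_l$ has height at most $sa+b+1$.
\item The product $r_1r_2$ has height at most $2a$.
\item If $r_1\ge0$ on $\B^n$, then $1/(1+r_1)$ has height at most $a+1$.
\item Let $A,B$ be real univariate polynomials of degree at most $d$, with $B\ge1$ on $\R$, whose coefficients together have absolute sum at most $2^d$. Then $A(r_1)/B(r_1)$ has height at most $d(a+1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $r_l=p_l/q_l$. Use the denominators $\prod_lq_l$, $q_1q_2$, $q_1+p_1$ and $q_1^dB(p_1/q_1)$, respectively. Each is at least $1$ on $\B^n$. In part 1 the two norms sum to at most $(2^b+1)\prod_l(\|p_l\|+\|q_l\|)$. Parts 2 and 3 are immediate, and part 4 follows from $\|p_1^jq_1^{d-j}\|\le2^{ad}$.
\end{proof}

\begin{lemma}\label{lem:gate}
Let $a\ge1$ and $\tau\ge1+\log s$. Apply any gate to functions of height at most $a$ that are bounded by $2^\tau$ on $\B^n$. The result is uniformly within $2^{-\tau}$ of a function of height $O(s\tau^4a)$.
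\end{lemma}
\begin{proof}
Products are exact. For the ReLU we use Newman's theorem \cite{New64}: if $d\ge5$ and $N(z)=\prod_{j=0}^{d-1}(z+e^{-j/\sqrt d})$, then
\[
\Big|\,|z|-z\,\frac{N(z)-N(-z)}{N(z)+N(-z)}\Big|\le3e^{-\sqrt d}\qquad\text{for }|z|\le1 .
\]
So $\rho(z)=zN(z)/(N(z)+N(-z))$ approximates $\relu(z)=(z+|z|)/2$ at least as well. The coefficients of $N$ are positive and sum to at most $2^d$. Hence $N(z)+N(-z)\ge2N(0)\ge e^{-d^{3/2}}$ on all of $\R$. For some $d=O(\tau^2)$, the function $2^\tau\rho(z/2^\tau)$ is within $2^{-\tau}$ of $\relu(z)$ for $|z|\le2^\tau$. Divide its numerator and denominator by $2N(0)$. The coefficients then have absolute sum $2^{O(\tau^3)}$, and Lemma~\ref{lem:calc}(4) gives height $O(\tau^3a)$.

For $\sigma$, put $t=3\tau$ and make three replacements. First, clip each argument $v$ to $[-t,t]$, obtaining $\relu(v+t)-\relu(v-t)-t$. Each clipping changes $\sigma$ by at most $e^{-t}$. Second, approximate these ReLUs as above, with $\tau+3$ in place of $\tau$. This moves each argument by at most $2^{-\tau-2}$, and $\sigma$ is $1$-Lipschitz in $\ell_\infty$. Third, replace $e^{-v}$ by $E(v)^2$, where $E$ is a Taylor polynomial of $e^{-v/2}$ of degree $O(\tau)$ with $|E(v)^2-e^{-v}|\le e^{-t}$ for $|v|\le t+1$. The total error is at most $2se^{-t}+2^{-\tau-2}\le2^{-\tau}$. Parts 4, 1 and 3 of Lemma~\ref{lem:calc} bound the height by $O(s\tau^4a)$.
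\end{proof}

\begin{theorem}\label{thm:height}
Let $D\ge1$, $\Lambda=s\,4^{b+1}$ and $\tau=\log(2n\Lambda^D/\epsilon)$. Every network in $\N[D,s,b]$ is uniformly within $\epsilon$ of $[r]$ for some $r$ of height $(s\tau)^{O(D)}$.
\end{theorem}
\begin{proof}
Replace the gates layer by layer using Lemma~\ref{lem:gate}. Let $e_l$ and $a_l$ bound the error and the height of the affine functions feeding layer $l$, where layer $D+1$ is the output. Then $e_1=0$ and $a_1=O(b+\log n)$. While $e_l\le1$, the arguments are bounded by $2^b+1\le2^\tau$, and on this range each gate is $2^{b+2}$-Lipschitz in $\ell_\infty$. Hence
\[
e_{l+1}\le\Lambda(e_l+2^{-\tau}),\qquad a_{l+1}\le O(s^2\tau^4)\,a_l .
\]
By induction $e_{l+1}\le(\Lambda+\dots+\Lambda^l)2^{-\tau}\le\epsilon$ for $l\le D$, and $a_{D+1}=(s\tau)^{O(D)}$.
\end{proof}

For classification, let the labels lie in $\{0,1\}$. Consider a Boolean function $F$ of $s$ halfspaces $\w_l\cdot\x\ge\theta_l$, with $\|\w_l\|_2=1$ and $|\theta_l|\le1$. A threshold circuit of any depth in which $s$ gates read the inputs, and the other gates read only gates, has this form. For $\gamma\in(0,1]$, its \emph{$\gamma$-margin error} is the probability that it errs or that some $|\w_l\cdot\x-\theta_l|$ is below $\gamma$. Let $\mathsf{opt}_\gamma$ be the infimum of this error.

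\begin{corollary}[Restating Corollary~\ref{cor:intro}]\label{cor:formal}
Suppose $\D$ has $(R,k)$-stretched-exponential decay.
\begin{enumerate}
\item For $D\ge1$, the class $\N[D,s,b]$ is agnostically learnable under any loss in time
\[
\poly(n,R,\log(1/\delta))\cdot\big(kDsb\log(2nR)/\epsilon\big)^{O(kD)} .
\]
\item With probability $1-\delta$, a classifier with zero-one error at most $\mathsf{opt}_\gamma+\epsilon$ can be found in time
\[
\poly(n,R,\log(1/\delta))\cdot\big(ks\log(2nR/\gamma)/\epsilon\big)^{O(k)} .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Part 1 follows from Theorems~\ref{thm:main} and~\ref{thm:height} with $L=1$, after dividing $\epsilon$ by a constant.

For part 2, let $r_l=\frac12+(\w_l\cdot\x-\theta_l)/(2\gamma)$, which has height $a=O(\log(2n/\gamma))$. Extend $F$ multilinearly to $[0,1]^s$. Then $F([r_1],\dots,[r_s])$ lies in $\F[a,s]$ and agrees with the classifier outside the margins. Its absolute loss is thus at most the margin error. Theorem~\ref{thm:main} gives $h$ with $\E|h(\x)-y|\le\mathsf{opt}_\gamma+\epsilon/2$. This expectation is the average over $t\in[0,1]$ of the zero-one error of the classifier $\mathbf 1\{h(\x)>t\}$. These classifiers have VC dimension at most one, so $O(\log(1/\delta)/\epsilon^2)$ fresh examples identify one within $\epsilon/2$ of the best.
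\end{proof}

\noindent\textbf{Remark}: If the inputs have rational coordinates of bit length $b$, every nonconstant halfspace agrees on the support with one of margin $2^{-\poly(n,b)}$, by the standard bound on solutions of linear inequalities \cite[Chapter 10]{Sch86}. Part 2 then needs no margin assumption.

\section{The Minimal Rate of Decay}

With weights in binary, a network can undo an exponentially small rescaling of its input. Such a rescaling manufactures any decay slower than stretched exponential.

\begin{theorem}[Formal for Theorem~\ref{thm:informallower}]\label{thm:lower}
Fix $D\ge0$. Let $\psi(i)$ be either
\begin{enumerate}
\item $e^{-g(i)}$, for a fixed nondecreasing function $g(i)=i^{o(1)}$; or
\item $i^{-p}$, where $p=b^{1-c}(ns/\epsilon)^{C}$ for constants $c\in(0,1)$ and $C>0$.
\end{enumerate}
Suppose $\mathcal A$ runs in time $\poly(n,s,b,1/\epsilon)$. Suppose it agnostically learns $\N[D,s,b]$ under square loss, with probability $2/3$, whenever every sample from the support satisfies $\lambda_i(K/m)\le\psi(i)$ for all $i\ge2$. Then $\N[D,s,b]$ is agnostically learnable in polynomial time over every distribution on $\B^n\times[0,1]$.
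\end{theorem}
\begin{proof}
Let $N=\lceil(2nsb/\epsilon)^{C'}\rceil$ for a large constant $C'$. Replace each input $\x$ by $2^{-N}\x$. Multiplying the input weights by $2^N$ turns any network in $\N[D,s,b]$ into a network $f\in\N[D,s,O(N)]$ with the same error on the new inputs. The new learner runs $\mathcal A$ for this larger class on the rescaled examples. Let $t=N^{O(1)}$ bound the number of examples used; the exponent does not depend on $C'$.

For the analysis, draw $M=\lceil100t^2/\epsilon^2\rceil$ rescaled examples, and let $\hat\D$ be uniform on them. Any Gram matrix from $\hat\D$ has rank at most $M$. Moreover $(K-\frac12\mathbf 1\mathbf 1^T)/m$ is positive semidefinite with trace at most $4^{-N}$. So $\lambda_i\le4^{-N}$ for $i\ge2$, and $\lambda_i=0$ for $i>M$. Since $M=N^{O(1)}$, in both cases $4^{-N}\le\psi(M)$ once $C'$ is large, where in case 2 the exponent is computed with $O(N)$ in place of $b$. Thus $\hat\D$ meets the promise.

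Fix $f$ as above. Run on $\hat\D$, the algorithm returns $h$ with $\err_{\hat\D}(h)\le\err_{\hat\D}(f)+\epsilon$ with probability $2/3$. With probability at least $0.99$ its $t$ draws have distinct indices. Conditioned on this, they are distributed as true examples, and $h$ is independent of the other $M-t$. By Hoeffding's inequality, with probability at least $0.99$ we then have $\err(h)\le\err_{\hat\D}(h)+2\epsilon$ and $\err_{\hat\D}(f)\le\err(f)+\epsilon$. So on true examples, $\mathcal A$ achieves $\err(h)\le\err(f)+4\epsilon$ with probability at least $0.6$. Repetition and validation complete the proof.
\end{proof}

For $D\ge1$ the conclusion is false under the lattice assumptions of Klivans and Sherstov \cite{KS09}. They rule out learning intersections of polynomially many halfspaces on the Boolean cube. For integer weights such an intersection equals $[1-\sum_l\relu(\theta_l-\w_l\cdot\x)]$, and the cube can be scaled into $\B^n$.

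We finally show that the exponent $kD$ in Corollary~\ref{cor:formal} is needed. A statistical query of tolerance $\xi$ returns $\E\,\phi(\x,y)$ to within $\xi$, for a function $\phi$ bounded by $1$. The proof combines the sawtooth networks of \cite{Tel16} with the orthogonality argument of \cite{Szo09}.

\begin{theorem}\label{thm:sq}
Let $k\ge2$, $D\ge1$ and $s\ge16k^2$. The uniform distribution on $[0,k^{-1/2}]^k$ has $(3^k,k)$-stretched-exponential decay. Suppose an algorithm making $T\ge1$ queries of tolerance $\xi\le1$ agnostically learns $\N[D,s,\log(2s)]$ over this marginal, to excess square loss $1/25$, with probability $2/3$. Then $T/\xi^2\ge s^{\Omega(kD)}$.
\end{theorem}
\begin{proof}
The decay is Lemma~\ref{lem:examples}(1). Let $\Gamma(v)=2\operatorname{dist}(v,\mathbb Z)$. On $[0,1]$,
\[
G(v):=\Gamma(sv/2)=s\relu(v)+2s\sum_{j=1}^{s-1}(-1)^j\relu(v-j/s).
\]
Since $G(\Gamma(v))=\Gamma(sv)$, the $D$-fold iterate of $G$ is $\Gamma(s^Dv/2)$. Let $M=\lfloor s^D/(2k)\rfloor$. For $\omega\in\{1\}\times\{1,\dots,M\}^{k-1}$, feed $v=2\sqrt k\,\omega\cdot\x/s^D$ to this network. It lies in the class and computes $f_\omega(\x)=\Gamma(\sqrt k\,\omega\cdot\x)$ on the cube.

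Distinct vectors $\omega$ are linearly independent, so the $f_\omega$ are pairwise independent and uniform on $[0,1]$. The functions $f_\omega-\frac12$ are thus orthogonal, with squared norm $1/12$. Let $y$ be Bernoulli with mean $f_\omega(\x)$. The expectation of a query $\phi$ differs from its expectation under fair coin labels by $\langle f_\omega-\frac12,\phi(\cdot,1)-\phi(\cdot,0)\rangle$. By Bessel's inequality this exceeds $\xi$ in magnitude for at most $1/(3\xi^2)$ vectors $\omega$.

Let the oracle return the fair coin expectation whenever it is valid, and fix the algorithm's randomness. All but $T/(3\xi^2)$ vectors $\omega$ lead to the same hypothesis. As $\|f_\omega-f_{\omega'}\|^2=1/6$, that hypothesis has excess loss $\|h-f_\omega\|^2\le1/25$ for at most one of them. Averaging over $\omega$ gives $1+T/(3\xi^2)\ge\frac23M^{k-1}$.
\end{proof}

\section{Conclusions and Future Work}

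Stretched-exponential eigenvalue decay makes constant-depth networks agnostically learnable in time polynomial in their description length, and decay $\exp(-i^{o(1)})$ is no better than no assumption. The algorithm rests on one property of the hat matrix: at a suitable scale it almost commutes with all rational functions of small height at once.

The assumption concerns exponentially small eigenvalues, so it is sensitive to noise in the inputs. Theorem~\ref{thm:lower} shows that no decay assumption for this class can avoid such small scales. The polynomials in our bounds are large, and we have not optimized them. One gap remains for polynomial decay. For a single neuron with $b$-bit weights, exponent $O((b+\log n)^2/\epsilon^4)$ suffices, while exponent $b^{1-c}$ does not help. It would be interesting to know whether the truth is linear or quadratic in $b$.

\end{document}
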